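# The Exact Expressivity of Robust Convex Region-based Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based knowledge graph (KG) embeddings are meant to act as geometric rule bases. Successive models with convex regions have captured larger and larger classes of rules, but it has not been known where this progression ends. We settle this for path rules, which include composition, hierarchy, symmetry and inversion. A set of such rules can be faithfully captured with a positive margin by convex regions, of any shape and any finite dimension, if and only if the paths entailing each relation form a regular language. These are also exactly the rule bases captured by ReshufflE, which only uses ordering constraints. The margin can be dropped if the regions are closed and one layer of recursive rules is added to the rule base. We also show that bounding the size of the KG offers no practical way past this limit. For three fixed rules, closed convex regions that work for all KGs with $2n$ entities need $(n-1)\,n!$ dimensions, whereas $2n$ dimensions suffice when the regions may depend on the KG.

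## 1 Introduction

A region-based embedding represents each entity by a vector in $\mathbb R^d$ and each relation by a region in $\mathbb R^{2d}$. Rules then become geometric conditions on the regions, so one can ask precisely which rule bases a model can express (Gutiérrez-Basulto and Schockaert 2018). Most models studied in this way have convex regions. Examples are TransE (Bordes et al. 2013), RotatE (Sun et al. 2019), BoxE (Abboud et al. 2020), ExpressivE (Pavlović and Sallinger 2023) and octagon embeddings (Charpenay and Schockaert 2024).

The strongest positive results for closed path rules are those of Pavlović, Sallinger and Schockaert (2025). Their model, ReshufflE, uses constraints of the form $e_i\le f_j$. It captures acyclic and left-regular rule bases, with regions that do not depend on the KG. They also show that their construction, based on rule graphs, can only succeed when certain context-free languages are regular. Since ordering constraints are very special convex constraints, one would expect richer regions to do substantially better.

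In this paper, we show that regularity is a limit of convexity itself. Our main result (Theorem 1) says that a set of path rules can be captured by convex regions with a positive margin exactly when it is regular, and that ReshufflE captures every regular rule base. No assumption is made about the shape of the regions or about how entity embeddings are computed, and the rules may use inverse relations. The theorem also gives a margin-free characterisation.

One might hope to get around this limit by letting the dimension grow moderately with the size of the KG. Our second result (Theorem 2) rules this out. For a fixed set of three rules, the dimension that closed convex regions need for KGs with $m$ triples is $2^{\Theta(m\log m)}$, and ReshufflE attains this order of growth. Finally, we treat intersection rules, whose combination with path rules was left open by Pavlović et al.

## 2 Related Work

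**Region-based Models.** Gutiérrez-Basulto and Schockaert (2018) showed that every finite model of a set of quasi-chained rules, a class that includes path rules, can be represented by convex polytopes with one dimension per entity. These polytopes depend on the KG. So do the boxes used for DL-Lite knowledge bases by Lourenço et al. (2026). Bourgaux et al. (2024) compare the notions of faithfulness in this literature.

We study regions that depend only on the rules, as is needed for inductive KG completion. Charpenay and Schockaert (2024) capture composition rules when no non-trivial entailed rule repeats a relation, and leave composition with inverse relations for future work. They call their rules "regular", in a sense unrelated to ours. Pavlović et al. (2025) prove that regularity is necessary for the existence of a rule graph. They do not prove the converse, and their argument does not apply to other regions.

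**Regularity and Robust Computation.** Regularity of the paths that imply a relation is a familiar condition on role inclusions in description logics (Horrocks and Sattler 2004; Kazakov 2010). The principle that a margin forces regularity goes back to Rabin's (1963) theorem on isolated cut points, which has been extended to noisy analog systems (Maass and Orponen 1996) and topological automata (Jeandel 2007). Such results rely on a stability property of the transitions, such as non-expansiveness or noise. Convex regions need not have one: they can amplify a small error exponentially along a path. We instead use convexity to cancel the error exactly, at the place where it arises.

## 3 Problem Setting

**Preliminaries.** Let $\mathcal R$ be a finite set of relations and let $\Sigma=\mathcal R\cup\{r^-\mid r\in\mathcal R\}$, with $(r^-)^-=r$. We treat $(e,r^-,f)$ as another notation for the triple $(f,r,e)$. A KG $\mathcal G$ consists of finitely many entities and triples. Following Pavlović et al., it also contains $(e,\mathit{eq},e)$ for each entity $e$. The symbol $\mathit{eq}\notin\mathcal R$ occurs in no other triple and in no rule.

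A *walk of type* $\rho_1\cdots\rho_n\in\Sigma^*$ is a sequence of entities $e_0,\dots,e_n$ with $(e_{i-1},\rho_i,e_i)\in\mathcal G$ for all $i$. For $w=\rho_1\cdots\rho_n$, the *chain* $\mathcal G_w$ has entities $0,\dots,n$ and triples $(i-1,\rho_i,i)$.

A relation embedding $\eta$ of dimension $d$ assigns a region $\eta(r)\subseteq\mathbb R^{2d}$ to each $r\in\mathcal R\cup\{\mathit{eq}\}$. It is *convex*, or *closed*, if all its regions are. Writing $\oplus$ for concatenation, we put $\eta(r^-)=\{\mathbf y\oplus\mathbf x\mid\mathbf x\oplus\mathbf y\in\eta(r)\}$. An entity embedding $\tau$ maps entities to $\mathbb R^d$. It *captures* $(e,r,f)$ if $\tau(e)\oplus\tau(f)\in\eta(r)$, and it captures $\mathcal G$ if it captures all triples of $\mathcal G$.

**Path Rules.** A *path rule* has the form
$$\rho_1(X_0,X_1)\wedge\dots\wedge\rho_k(X_{k-1},X_k)\to\rho(X_0,X_k)$$
with $k\ge1$ and $\rho_1,\dots,\rho_k,\rho\in\Sigma$. We abbreviate it to $\rho_1\cdots\rho_k\to\rho$. This covers closed path rules as well as hierarchy ($r_1\to r_2$), inversion ($r_1^-\to r_2$) and symmetry ($r^-\to r$). Until Section 7, $\mathcal P$ is a finite set of path rules. With each rule we tacitly include its equivalent mirror image $\rho_k^-\cdots\rho_1^-\to\rho^-$.

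**Faithfully Capturing Rule Bases.** The first part of the next definition is that of Pavlović et al.

**Definition 1.** A relation embedding $\eta$ *faithfully captures* $\mathcal P$ if the following hold for every KG $\mathcal G$, all entities $a,b$ of $\mathcal G$ and every $r\in\mathcal R$.

1. (*Soundness.*) If $\mathcal P\cup\mathcal G\models(a,r,b)$, then every $\tau$ that captures $\mathcal G$ captures $(a,r,b)$.
2. (*Refutation.*) If $\mathcal P\cup\mathcal G\not\models(a,r,b)$, then some $\tau$ captures $\mathcal G$ but not $(a,r,b)$.

It does so *with margin* $\gamma>0$ if, in condition 2, $\tau$ can always be chosen with values in $[0,1]^d$ and with $\tau(a)\oplus\tau(b)$ at distance at least $\gamma$ from $\eta(r)$ in the maximum norm.

Up to rescaling, any other bounded domain or norm gives the same notion. The margin is one-sided, as true triples may lie on the boundary of their region. It is what a margin-based loss asks for when embeddings are bounded and the scoring function is Lipschitz.

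**Ordering Constraints.** A ReshufflE model assigns to each $\rho\in\Sigma\cup\{\mathit{eq}\}$ a set of constraints $e_i\le f_j$ on a pair of vectors $(\mathbf e,\mathbf f)$, in which each index $j$ occurs at most once on the right. For $r\in\mathcal R$, the region $\eta(r)$ contains $\mathbf e\oplus\mathbf f$ iff $(\mathbf e,\mathbf f)$ satisfies the constraints of $r$ and $(\mathbf f,\mathbf e)$ satisfies those of $r^-$. The region $\eta(\mathit{eq})$ is given by the constraints of $\mathit{eq}$. This is the variant with inverse triples that Pavlović et al. use in practice.

**Regular Rule Bases.** We describe a rule base by what it entails on chains.

**Definition 2.** For $r\in\mathcal R$, let $L_r=\{w\in\Sigma^*\mid\mathcal P\cup\mathcal G_w\models(0,r,|w|)\}$. We call $\mathcal P$ *regular* if every $L_r$ is a regular language.

Without inverse relations, $L_r$ is the context-free language considered by Pavlović et al.

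**Example 1.** The rule base $\{rr\to r,\ r^-\to r\}$ is regular, with $L_r=\{r,r^-\}^+$. So is $\{r_1r_1^-r_2\to r_2\}$, which can express that team mates play the same sport. Neither is covered by the acyclic or left-regular case. The rule base $\{r_1r_2r_1\to r_2\}$ is not regular, since $L_{r_2}=\{r_1^kr_2r_1^k\mid k\ge0\}$.

For the margin-free characterisation, we let each relation be used inside a further recursion.

**Definition 3.** The rule base $\mathcal P^+$ is obtained from $\mathcal P$ by adding fresh relations $\mathit{in}$ and $\mathit{out}$ and, for each $r\in\mathcal R$, a fresh relation $g_r$ with the rule $g_r\cdot\mathit{in}\cdot r\cdot\mathit{out}\to g_r$.

**Theorem 1.** *For every finite set of path rules $\mathcal P$, the following are equivalent.*

- *(a) $\mathcal P$ is regular.*
- *(b) Some ReshufflE model faithfully captures $\mathcal P$.*
- *(c) Some convex relation embedding faithfully captures $\mathcal P$ with a positive margin.*
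- *(d) Some closed convex relation embedding faithfully captures $\mathcal P^+$.*

The next two sections give the steps of the proof. All proofs not given in the main text are in the appendix.

## 4 Constructing Models from Regular Languages

Call $F\subseteq\Sigma^*$ *expansion-closed* if $u\rho v\in F$ implies $uwv\in F$ for every rule $w\to\rho$ of $\mathcal P$.

**Proposition 1.** *Let $F$ be a non-empty expansion-closed language accepted by a deterministic automaton with $K$ states. There is a ReshufflE model of dimension at most $K^2$ that is sound for $\mathcal P$ and has the following property. If $r\in F$ and $\mathcal G$ has no walk from $a$ to $b$ with type in $F$, then some entity embedding captures $\mathcal G$ but not $(a,r,b)$.*

The coordinates correspond to the left quotients of $F$. The difficulty is that a relation may impose only one lower bound on each coordinate. Pavlović et al. deal with this using chains of $\mathit{eq}$-constraints. We close these chains into cycles, which produces interchangeable copies of each coordinate.

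**Corollary 1.** *If $\mathcal P$ is regular, then each of $\mathcal P$ and $\mathcal P^+$ is faithfully captured by a ReshufflE model. If the rules do not use inverse relations, no constraints for inverse relations are needed.*

## 5 Extracting Regular Languages from Convex Models

We now show that a convex model can carry only a bounded amount of information across any point of a chain.

**Definition 4.** For a word $w$, a position $x\in\{0,\dots,|w|\}$ and $r\in\mathcal R$, the *row* of a position $s\le x$ is
$$\mathrm{Row}(s)=\{t\ge x\mid\mathcal P\cup\mathcal G_w\models(s,r,t)\}.$$
We say that $\mathcal P$ has *bounded width* if the number of distinct rows is bounded independently of $w$, $x$ and $r$.

**Splicing Embeddings.** Take many embeddings of the same chain. Two of them nearly agree at position $x$, and we would like to use one to the left of $x$ and the other to the right. Near agreement is not enough, because the regions may amplify the discrepancy. We therefore mix each of the two with a small amount of the other embeddings, so that they agree at $x$ exactly. By convexity the result still captures the chain, and no entity has moved far.

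**Proposition 2.** *If a convex relation embedding faithfully captures $\mathcal P$ with a positive margin, then $\mathcal P$ has bounded width. It suffices that Definition 1 holds for chains.*

Without a margin, a single splice gives no contradiction. The additional rules of $\mathcal P^+$ allow its effect to be iterated.

**Proposition 3.** *If a closed convex relation embedding faithfully captures $\mathcal P^+$, then $\mathcal P$ has bounded width.*

With inverse relations, a derivation may cross a position many times, and the rows depend on the whole word. Nevertheless, bounded width lets a finite automaton guess and verify all consequences of a chain.

**Proposition 4.** *If $\mathcal P$ has bounded width, then $\mathcal P$ is regular.*

*Proof of Theorem 1.* Corollary 1 shows that (a) implies (b) and (d). Propositions 2–4 show that each of (c) and (d) implies (a). For (b) ⇒ (c), take a refuting embedding for a ReshufflE model. It violates some constraint, with values $\alpha>\beta$. Replace every coordinate of every entity by $1$ if it is at least $\alpha$, and by $0$ otherwise. All satisfied ordering constraints remain satisfied, and the violated one now reads $1\le0$. The model thus has margin $1/2$. ∎

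In particular, the regular rule bases form the largest class of sets of path rules that is closed under $\mathcal P\mapsto\mathcal P^+$ and whose members can all be captured by closed convex regions.

**The Role of the Margin.** The margin in (c) cannot simply be omitted, and $\mathcal P^+$ in (d) cannot be replaced by $\mathcal P$.

**Proposition 5.** *The rule base $\{r_1r_2r_3\to r_2,\ r_1r_2\to r_2\}$ is not regular, but it is faithfully captured by closed polyhedral cones.*

The construction stores a counter in the magnitude of a coordinate. By Theorem 1, no convex model of this rule base has a positive margin, and no closed convex model survives the addition of the rules from Definition 3.

## 6 Bounded Knowledge Graphs

So far, a single relation embedding had to work for KGs of all sizes. Call $\eta$ *$m$-faithful* if it is sound and the refutation condition holds for all KGs with at most $m$ triples, not counting $\mathit{eq}$-triples. No margin is required. Let
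$$\mathcal P_3=\{r_1\,r\,r_1\to r,\quad r_2\,r\,r_2\to r,\quad r_3\,r\,r_3\to r\}.$$

**Theorem 2.**

1. *Let $n\ge2$. Every closed convex relation embedding that is $7n$-faithful for $\mathcal P_3$ has dimension at least $(n-1)\,n!$. This holds even if refutation is only required for KGs with $2n$ entities.*
2. *Every fixed set of path rules has an $m$-faithful ReshufflE model of dimension $2^{O(m\log m)}$.*

*The optimal dimension of $m$-faithful closed convex models for $\mathcal P_3$ is therefore $2^{\Theta(m\log m)}$.*

For example, KGs with 24 entities and 84 triples already require more than five billion dimensions. If the regions may depend on the KG, then 24 dimensions suffice (Gutiérrez-Basulto and Schockaert 2018).

The proof considers one KG for each permutation of $n$ elements. A linear dependence between their embeddings can be moved around by the rules and then accumulated in small steps, until a false triple is captured. The $n!$ KGs must therefore occupy linearly independent directions.

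Closedness is only used in a final limit. The lower bound thus applies to every convex model in which refuted triples lie at a positive distance from their region, however small. Some condition of this kind is needed.

**Proposition 6.** *For every $\mathcal P$ and $n$, there is a sound convex relation embedding of dimension $n+2$, not necessarily closed, that satisfies the refutation condition for all KGs with at most $n$ entities.*

## 7 Beyond Path Rules

We now allow intersection rules $r_1(X,Y)\wedge r_2(X,Y)\to r(X,Y)$. Call such a rule *redundant* in $\mathcal P$ if $\mathcal P$ entails $r_1\to r$ or $r_2\to r$. The proof below adapts the midpoint argument of Gutiérrez-Basulto and Schockaert (2018, Example 3).

**Proposition 7.** *Let $\mathcal P$ consist of closed path, hierarchy and intersection rules without inverse relations. Then $\mathcal P^+$ is faithfully captured by a closed convex relation embedding iff $\mathcal P$ is equivalent to a regular set of path rules. In that case $\mathcal P^+$ is faithfully captured by a ReshufflE model.*

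*Proof.* Suppose a convex $\eta$ faithfully captures $\mathcal P^+$ and some intersection rule, written as above, is not redundant. Consider the KG with the triple $(a,g_r,a)$ and, for $i\in\{1,2\}$,
$$(a,\mathit{in},x_i),\quad(x_i,r_1,y_i),\quad(x_i,r_2,y_{3-i}),\quad(y_i,\mathit{out},b).$$
It has no walk with type in $\mathcal R^2$, and each pair $(x_i,y_j)$ carries a single triple. Hence no $r$-triple is entailed, and neither is $(a,g_r,b)$.

Let $\tau$ capture this KG. Embed a new entity $x$ at the midpoint of $\tau(x_1)$ and $\tau(x_2)$, and likewise $y$. By convexity, the triples $(a,\mathit{in},x)$, $(x,r_1,y)$, $(x,r_2,y)$, $(y,\mathit{out},b)$ and the new $\mathit{eq}$-triples are captured. By soundness, $\tau$ captures $(a,g_r,b)$. This contradicts the refutation condition.

All intersection rules are therefore redundant, and replacing them by the corresponding hierarchy rules gives an equivalent set of path rules. Theorem 1 shows that this set is regular. The remaining claims follow from Corollary 1. ∎

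Pavlović et al. ask whether bounded inference can be captured for arbitrary mixtures of these three types of rules. The argument above uses soundness for only two rule applications. The answer is thus negative in the following sense: there is such a rule base for which no convex model is sound for two-step inference while being able to refute every non-entailed triple.

## 8 Conclusions

For path rules, convex regions with a positive margin capture exactly the regular rule bases, and ordering constraints already capture all of these. Other convex shapes may give smaller or more easily trained models, but they cannot robustly capture more. Outside the regular class, closed convex models can need factorially many dimensions, even for small KGs. Robust reasoning with non-regular path rules therefore requires regions that are non-convex or that depend on the KG.

Two questions remain open. We have not characterised the rule bases that closed convex regions capture when neither a margin nor the extension $\mathcal P^+$ is required; by Proposition 5, this class is strictly larger than the regular one. We have also not characterised condition (c) in the presence of intersection rules.

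## A Constructing Models from Regular Languages

An *expansion* of $r$ is a word obtained from $r$ by replacing the head of a rule by its body, zero or more times. Unfolding a derivation of $(a,r,b)$ from $\mathcal P\cup\mathcal G$ gives a walk in $\mathcal G$ from $a$ to $b$ whose type is an expansion of $r$.

**Lemma 1.** *The language $L_r$ contains $r$ and is expansion-closed. Moreover, $\mathcal P\cup\mathcal G\models(a,r,b)$ iff $\mathcal G$ has a walk from $a$ to $b$ with type in $L_r$.*

*Proof.* Clearly $r\in L_r$. A walk of type $w$ is a homomorphism from $\mathcal G_w$, and homomorphisms preserve derivations. This gives the "if" direction. For a rule $w\to\rho$, the deductive closure of $\mathcal G_{uwv}$ has a walk of type $u\rho v$ between its end points. Hence $u\rho v\in L_r$ implies $uwv\in L_r$. In particular, $L_r$ contains all expansions of $r$, which gives the "only if" direction. ∎

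**Proof of Proposition 1.** Let $Q=\{q_1,\dots,q_N\}$ be the set of non-empty quotients $u^{-1}F=\{v\mid uv\in F\}$. Then $N\le K$, and each quotient is expansion-closed. The coordinates are the pairs $(q,j)\in Q\times\{1,\dots,N\}$, with the following constraints:

- for $\mathit{eq}$: $e_{(q,j+1)}\le f_{(q,j)}$ for all $q$ and $j$, where $j+1$ is taken cyclically;
- for $\rho\in\Sigma$: $e_{(q_j,1)}\le f_{(q,j)}$ whenever $\rho q\subseteq q_j$.

For each symbol, every coordinate occurs at most once on the right, so this is a ReshufflE model. A letter that occurs in no word of $F$ receives no constraints.

The triple $(e,\mathit{eq},e)$ is captured iff, for each $q$, the coordinates $(q,1),\dots,(q,N)$ of $e$ have a common value, which we denote by $e[q]$. For such entities, the constraints of $\rho$ say that
$$e[p]\le f[q]\quad\text{for all }p,q\in Q\text{ with }\rho q\subseteq p.\tag{1}$$

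*Soundness.* Let $\rho_1\cdots\rho_k\to\rho$ be a rule whose body is captured along entities $e_0,\dots,e_k$, and let $\rho q\subseteq p$. Since $p$ is expansion-closed, $\rho_1\cdots\rho_kq\subseteq p$. Put $p_i=(\rho_1\cdots\rho_i)^{-1}p$ for $0\le i<k$, and $p_k=q$. These are non-empty quotients of $F$, and $\rho_ip_i\subseteq p_{i-1}$ for $1\le i\le k$. By (1),
$$e_0[p]\le e_1[p_1]\le\dots\le e_k[q].$$
So $(e_0,e_k)$ satisfies the constraints of $\rho$. The mirror rule shows in the same way that $(e_k,e_0)$ satisfies those of $\rho^-$. The head is therefore captured, and soundness follows by induction on derivations.

*Refutation.* Set $e[q]=0$ if $\mathcal G$ has a walk from $e$ to $b$ with type in $q$, and $e[q]=1$ otherwise. If $(e,\rho,f)\in\mathcal G$, $\rho q\subseteq p$ and $f[q]=0$, then prefixing the walk with this triple gives $e[p]=0$. So $\mathcal G$ is captured. By assumption $a[F]=1$. Since $r^{-1}F$ contains the empty word, $b[r^{-1}F]=0$. Thus $(a,r,b)$ violates (1). ∎

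We combine models by *concatenation*, placing them on disjoint sets of coordinates. This preserves soundness. If the zero vector satisfies all constraints, as it does for ordering constraints, a refuting embedding for one component extends by zeros to the whole model.

**Proof of Corollary 1.** For $\mathcal P$, apply Proposition 1 to each $L_r$, concatenate the models and use Lemma 1. For $\mathcal P^+$, use in addition the languages $\{\mathit{in}\}$, $\{\mathit{out}\}$ and $g_r(\mathit{in}\cdot L_r\cdot\mathit{out})^*$ for the relations $\mathit{in}$, $\mathit{out}$ and $g_r$. All these languages, including the $L_r$, are regular and expansion-closed for $\mathcal P^+$. Each contains its relation, and any walk with type in the language entails that relation between its end points. Proposition 1 therefore refutes every non-entailed triple.

If the rules do not use inverse relations, an expansion of $r$ contains no inverse letters. A chain can be crossed by a walk of such a type only if its own word has no inverse letters. Hence none of the languages involves inverse letters. ∎

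## B Extracting Regular Languages from Convex Models

We use two observations. First, if $\eta$ is convex, any pointwise convex combination of embeddings that capture $\mathcal G$ also captures $\mathcal G$. We call it a *mixture*.

Second, let $D=\{\mathbf x\mid\mathbf x\oplus\mathbf x\in\eta(\mathit{eq})\}$. This set is convex if $\eta$ is, and it contains all entity vectors of any embedding that captures a KG. Applying soundness to the chain of the body of a rule $\rho_1\cdots\rho_k\to\rho$ gives, for all $\mathbf x_0,\dots,\mathbf x_k\in D$,
$$\mathbf x_{i-1}\oplus\mathbf x_i\in\eta(\rho_i)\text{ for all }i\quad\Longrightarrow\quad\mathbf x_0\oplus\mathbf x_k\in\eta(\rho).\tag{2}$$

**Lemma 2 (Splicing).** *Let $\eta$ be convex of dimension $d$ and let $0<\varepsilon<1$. Let $(\tau_i)_{i\in I}$ be a finite family of embeddings that capture $\mathcal G_w$, and let $x$ be a position. Then $I$ can be coloured with at most $(1+4/\varepsilon)^d$ colours so that the following holds. Whenever $i$ and $j$ have the same colour, there are mixtures $\mu,\nu$ of the family and an embedding $\sigma$ capturing $\mathcal G_w$ with*
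$$\sigma(e)=(1-\varepsilon)\tau_i(e)+\varepsilon\mu(e)\quad(e\le x),\qquad\sigma(e)=(1-\varepsilon)\tau_j(e)+\varepsilon\nu(e)\quad(e\ge x).$$

*Proof.* We may assume $I\neq\emptyset$. Let $C$ be the convex hull of the points $\tau_i(x)$. The set $C-C$ is compact, convex and symmetric, so it is the unit ball of a norm on its linear span. In this norm, $C$ has diameter at most 1.

Choose a maximal subset of $C$ whose points have pairwise distances greater than $\varepsilon/2$. The balls of radius $\varepsilon/4$ around these points are disjoint and lie in a ball of radius $1+\varepsilon/4$. Comparing volumes in the affine hull of $C$, there are at most $(1+4/\varepsilon)^d$ chosen points. Colour $i$ by a chosen point within distance $\varepsilon/2$ of $\tau_i(x)$.

If $i$ and $j$ have the same colour, then $(1-\varepsilon)(\tau_i(x)-\tau_j(x))$ lies in $\varepsilon(C-C)$. It therefore equals $\varepsilon(\nu(x)-\mu(x))$ for some mixtures $\mu,\nu$. This says that the two formulas for $\sigma$ agree at $x$. Each formula defines a mixture, and every triple of $\mathcal G_w$ lies within $\{0,\dots,x\}$ or within $\{x,\dots,|w|\}$. Hence $\sigma$ captures $\mathcal G_w$. ∎

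**Proof of Proposition 2.** Let the margin be $\gamma\le1$ and put $\varepsilon=\gamma/3$. Fix $w$, $x$ and $r$. Let $I$ be the set of pairs $(s,t)$ with $s\le x\le t$ and $t\notin\mathrm{Row}(s)$. For each such pair, choose an embedding $\tau_{st}$ of $\mathcal G_w$ into $[0,1]^d$ that refutes $(s,r,t)$ with margin $\gamma$.

Colour $I$ as in Lemma 2. Partition $[0,1]^d$ into $\lceil1/\varepsilon\rceil^d$ cells of diameter at most $\varepsilon$ in the maximum norm, and refine the colour of $(s,t)$ by the cell containing $\tau_{st}(t)$. The number of colours is at most a constant $N$ that depends only on $d$ and $\gamma$.

Suppose $(s,t)$ and $(s',t')$ have the same colour. Let $\sigma$ be the splice with $\tau_{st}$ on the left and $\tau_{s't'}$ on the right. All mixtures take values in $[0,1]^d$, so
$$\|\sigma(s)-\tau_{st}(s)\|_\infty\le\varepsilon,\qquad\|\sigma(t')-\tau_{st}(t)\|_\infty\le\varepsilon+\|\tau_{s't'}(t')-\tau_{st}(t)\|_\infty\le2\varepsilon.$$
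As $2\varepsilon<\gamma$, we get $\sigma(s)\oplus\sigma(t')\notin\eta(r)$. Since $\sigma$ captures $\mathcal G_w$, soundness gives $(s,t')\in I$.

Let $\Lambda(s)$ be the set of colours of the pairs in $I$ with first component $s$. By the previous paragraph, $(s,t')\in I$ iff some pair in $I$ with second component $t'$ has its colour in $\Lambda(s)$. Thus $\Lambda(s)$ determines $\mathrm{Row}(s)$, and there are at most $2^N$ rows. ∎

**Proof of Proposition 3.** Fix $w$, $x$ and $r$. We build a KG as follows. For each $s\le x$, take a separate copy of $\mathcal G_w$, and write $e^s$ for the copy of $e$. Add two entities $a$ and $b$, each with loops labelled $g_r$, $\mathit{in}$, $r$ and $\mathit{out}$. For each $s\le x$, add:

- $(b,\mathit{in},e^s)$ and $(e^s,\mathit{out},a)$ for every position $e$;
- $(a,\mathit{in},s^s)$;
- $(t^s,\mathit{out},b)$ for every $t\ge x$ with $t\notin\mathrm{Row}(s)$.

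We claim that $(a,g_r,b)$ is not entailed. Otherwise there is a walk from $a$ to $b$ whose type is an expansion of $g_r$, and hence lies in $g_r(\mathit{in}\cdot L_r\cdot\mathit{out})^*$. All $g_r$-edges are loops and all $\mathit{out}$-edges end in $a$ or $b$. So some segment of type $\mathit{in}\cdot v\cdot\mathit{out}$, with $v\in L_r$, leads from $a$ to $b$. If its first step is the loop at $a$, the whole segment stays at $a$. If its first step goes to $s^s$, then $v$ is read within copy $s$ and ends at some $t^s$ with $t\ge x$ and $t\notin\mathrm{Row}(s)$. This contradicts Lemma 1 and proves the claim.

Let $\tau$ capture this KG but not $(a,g_r,b)$. Put $\tau_s(e)=\tau(e^s)$, and for $\lambda\in[0,1]$ put
$$\mathbf z_\lambda=(1-\lambda)\tau(a)+\lambda\tau(b)\in D.$$
Colour the family $(\tau_s)_{s\le x}$ by Lemma 2 with $\varepsilon=1/3$. We show that positions of the same colour have the same row, so that there are at most $13^d$ rows.

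Suppose instead that $s$ and $s'$ have the same colour and $t\in\mathrm{Row}(s)\setminus\mathrm{Row}(s')$. Let $\sigma$ be the splice with $\tau_s$ on the left and $\tau_{s'}$ on the right. Then
$$\mathbf z_{1/3}\oplus\sigma(s)\in\eta(\mathit{in}),\qquad\sigma(s)\oplus\sigma(t)\in\eta(r),\qquad\sigma(t)\oplus\mathbf z_{2/3}\in\eta(\mathit{out}).$$
The first vector is a convex combination of $\tau(a)\oplus\tau_s(s)$ and $\tau(b)\oplus\mu(s)$, both of which lie in $\eta(\mathit{in})$. The second membership follows from soundness. The third vector is a convex combination of $\tau_{s'}(t)\oplus\tau(b)$ and $\nu(t)\oplus\tau(a)$, both of which lie in $\eta(\mathit{out})$.

Let $M$ be the set of pairs $(\lambda,\lambda')\in[0,1]^2$ for which there are $\mathbf y,\mathbf y'\in D$ with
$$\mathbf z_\lambda\oplus\mathbf y\in\eta(\mathit{in}),\qquad\mathbf y\oplus\mathbf y'\in\eta(r),\qquad\mathbf y'\oplus\mathbf z_{\lambda'}\in\eta(\mathit{out}).$$
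This set is convex and contains $(1/3,2/3)$. Because of the loops at $a$ and $b$, it also contains $(0,0)$ and $(1,1)$. It therefore contains the graph of
$$\varphi(\lambda)=\min\bigl(2\lambda,\ (1+\lambda)/2\bigr).$$

The $g_r$-loops and convexity give $\mathbf z_\lambda\oplus\mathbf z_\lambda\in\eta(g_r)$. Applying (2) repeatedly to the rule for $g_r$ yields $\mathbf z_\lambda\oplus\mathbf z_{\varphi^k(\lambda)}\in\eta(g_r)$ for all $k$. For $\lambda>0$ we have $\varphi^k(\lambda)\to1$, so closedness gives $\mathbf z_\lambda\oplus\mathbf z_1\in\eta(g_r)$. Letting $\lambda\to0$, we find that $\tau$ captures $(a,g_r,b)$, a contradiction. ∎

**Proof of Proposition 4.** We use the Büchi–Elgot–Trakhtenbrot theorem, which says that a language of finite words is regular iff it is definable in monadic second-order logic (Büchi 1960). The coding below is of the kind used for graphs of bounded linear clique-width (Courcelle and Engelfriet 2012).

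Let $K$ bound the number of rows. Define rows for an inverse letter $r^-$ in the same way as for $r$. Viewed as a Boolean matrix, they are the transpose of the rows for $r$ in the reversed chain, so there are at most $2^K$ of them.

Fix $w$ of length $n$. For $s\le x$, the *profile of $s$ at $x$* is
$$\{(\rho,t)\mid\rho\in\Sigma,\ t\ge x,\ \mathcal P\cup\mathcal G_w\models(s,\rho,t)\}.$$
At each $x$ there are at most $N=2^{K|\Sigma|}$ distinct profiles. Number them, and let $c_x(s)\in[N]=\{1,\dots,N\}$ be the number of the profile of $s$. Label position $x$ with $(k_x,h_x,A_x)$, where:

- $k_x=c_x(x)$;
- $h_x:[N]\to[N]$ satisfies $h_x(c_{x-1}(s))=c_x(s)$ for all $s<x$ (such a map exists because the profile at $x-1$ determines the profile at $x$);
- $A_x=\{(\rho,c_x(s))\mid s\le x,\ \mathcal P\cup\mathcal G_w\models(s,\rho,x)\}$.

These labels come from the finite set $[N]\times[N]^{[N]}\times2^{\Sigma\times[N]}$, which does not depend on $w$.

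An arbitrary labelling from this set defines a KG $\mathcal H$ on $\{0,\dots,n\}$. It consists of the triples $(s,\rho,t)$ with $s\le t$ and
$$\bigl(\rho,\ h_t\circ\dots\circ h_{s+1}(k_s)\bigr)\in A_t,\tag{3}$$
where the composition is the identity if $s=t$. For the labelling described above, $\mathcal H$ is exactly the deductive closure of $\mathcal G_w$. Hence $w\notin L_r$ iff there is a labelling for which $\mathcal H$ contains $\mathcal G_w$, satisfies all rules of $\mathcal P$, and does not contain $(0,r,n)$.

Condition (3) is checked by a finite automaton running from $s$ to $t$, so it is definable in monadic second-order logic. The three requirements on $\mathcal H$ are first-order in terms of (3), and the labelling can be quantified using finitely many set variables. Position $0$ is represented by an initial marker, whose removal preserves regularity. The complement of $L_r$ is thus regular, and so is $L_r$. ∎

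**Proof of Proposition 5.** Here $L_{r_2}=\{r_1^ir_2r_3^j\mid i\ge j\ge0\}$, which is not regular. We use four coordinates $(x,y,u,v)$, with primes for the second entity of a triple. We leave $\mathit{eq}$ unconstrained and define
$$\begin{aligned}
r_1&:\quad x'\ge x,\quad x'\ge2x-u',\quad u'\ge u;\\
r_2&:\quad y'\ge x-v',\quad v'\ge u;\\
r_3&:\quad y'\ge y/2,\quad v'\ge v.
\end{aligned}$$

*Soundness.* Index the entities of a captured body by $0,1,2,\dots$. For $r_1r_2$ we get $u_0\le u_1\le v_2$ and $y_2\ge x_1-v_2\ge x_0-v_2$. For $r_1r_2r_3$ we get $u_0\le u_1\le v_2\le v_3$ and
$$y_3\ge(x_1-v_2)/2\ge x_0-(u_1+v_2)/2\ge x_0-v_3.$$
In both cases the head is captured.

*Refutation.* Let $\mathcal G$ have $n$ entities and suppose $(a,r_2,b)$ is not entailed. Let $i(e)$ be the supremum of the lengths of $r_1$-walks from $a$ to $e$, or $-\infty$ if there is none. Let $j(e)$ be the least length of an $r_3$-walk from $e$ to $b$, or $\infty$ if there is none. Finite values of $i$ and $j$ are less than $n$. Put $M=2^n$ and embed $e$ with
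$$x=\min(2^{i(e)},M),\qquad y=\min(2^{j(e)-1},M).$$
Let $u=M$ if $i(e)=\infty$ and $u=0$ otherwise. Let $v=M$ if $j(e)=\infty$ and $v=0$ otherwise. Consider an edge from $e$ to $f$.

- For an $r_1$-edge, $i(f)\ge i(e)+1$. Either $x'=u'=M$, or $u=u'=0$ and $x'\ge2x$.
- For an $r_2$-edge with $j(f)$ finite, non-entailment gives $i(e)<j(f)$. So either $y'=v'=M$, or $u=v'=0$ and $y'\ge x$.
- For an $r_3$-edge, $j(e)\le j(f)+1$. Either $y'=v'=M$, or $v=v'=0$ and $y'\ge y/2$.

All coordinates lie in $[0,M]$, so the constraints hold in each case. Finally, $a$ has $x\ge1$, while $b$ has $y=1/2$ and $v=0$. Hence $(a,r_2,b)$ is not captured.

To refute $r_1$- and $r_3$-triples, concatenate this model with those of Proposition 1 for $F=\{r_1\}$ and $F=\{r_3\}$. All constraints are homogeneous, so the zero vector satisfies them. ∎

## C Bounded Knowledge Graphs

Let $S_n$ be the symmetric group on $[n]$. For $\pi\in S_n$, put
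$$\alpha^\pi_1=(1\;2),\qquad\alpha^\pi_2=(1\;2\;\cdots\;n),\qquad\alpha^\pi_3=\pi.$$
Let $\Omega=S_n\times[n]$, and let $\Gamma$ be the finite group generated by the three permutations $\theta_i(\pi,j)=(\pi,\alpha_i^\pi(j))$ of $\Omega$. It acts on $\mathbb R^\Omega$ by permuting the basis vectors $\delta_{\pi,j}$. Let $V_\pi$ be the space of vectors that are supported on $\{\pi\}\times[n]$ and have coordinate sum zero. Then $V=\bigoplus_\pi V_\pi$ has dimension $(n-1)\,n!$.

**Lemma 3.** *Every non-zero $\Gamma$-invariant subspace of $V$ contains some $V_\pi$.*

*Proof.* The elements $\theta_1$ and $\theta_2$ generate a copy of $S_n$ acting on the second component of $\Omega$. A non-zero vector of $V_\pi$ has different entries at some $(\pi,j)$ and $(\pi,k)$. Subtracting its image under $(j\;k)$ gives a non-zero multiple of $\delta_{\pi,j}-\delta_{\pi,k}$, whose images span $V_\pi$. So $V_\pi$ is an irreducible representation of $\Gamma$.

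Let $\hat\pi$ be the element corresponding to $\pi$ in this copy of $S_n$. Then $\hat\pi^{-1}\theta_3$ acts on $V_{\pi'}$ through the permutation $\pi^{-1}\pi'$, so it acts trivially iff $\pi'=\pi$. The representations $V_\pi$ are therefore pairwise non-isomorphic.

Take a minimal non-zero invariant subspace $U$ of the given subspace. By irreducibility, the projection of $U$ to each $V_\pi$ is zero or an isomorphism. It is an isomorphism for exactly one $\pi$, and so $U=V_\pi$. ∎

**Proof of Theorem 2, part 1.** For $\pi\in S_n$, let $\mathcal K_\pi$ be the KG with entities $x_1,\dots,x_n,y_1,\dots,y_n$ and the $7n$ triples
$$(x_j,\ r_i,\ x_{\alpha_i^\pi(j)}),\qquad(x_j,\ r,\ y_j),\qquad(y_{\alpha_i^\pi(j)},\ r_i,\ y_j)$$
for $i\in\{1,2,3\}$ and $j\in[n]$. Every walk of type $r_i\,r\,r_i$ leads from some $x_j$ to $y_j$. So $\mathcal K_\pi$ is deductively closed, and $(x_1,r,y_2)$ is not entailed. Let $\tau_\pi$ capture $\mathcal K_\pi$ but not this triple.

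Define linear maps $X,Y:\mathbb R^\Omega\to\mathbb R^d$ by $X(\delta_{\pi,j})=\tau_\pi(x_j)$ and $Y(\delta_{\pi,j})=\tau_\pi(y_j)$. Let $\Delta$ be the probability simplex in $\mathbb R^\Omega$, and let
$$Z=\{(p,q)\in\Delta\times\Delta\mid X(p)\oplus Y(q)\in\eta(r)\}.$$
The set $Z$ is closed. By convexity of $\eta(r)$, it contains $(p,p)$ for every $p\in\Delta$.

*Step 1: $Z$ is invariant under $\Gamma$.* For $p,q\in\Delta$, convexity gives $X(p),Y(q)\in D$ and
$$X(p)\oplus X(\theta_ip)\in\eta(r_i),\qquad Y(\theta_iq)\oplus Y(q)\in\eta(r_i).$$
By (2), $(\theta_ip,\theta_iq)\in Z$ therefore implies $(p,q)\in Z$. Thus $Z$ is preserved by each $\theta_i^{-1}$. Since $\Gamma$ is finite, it is preserved by all of $\Gamma$.

*Step 2: free directions.* Call $v\in V$ *free* if $(p+\lambda v,q)\in Z$ whenever $(p,q)\in Z$, $\lambda\in\mathbb R$ and $p+\lambda v\in\Delta$. Multiples of free vectors are free. By Step 1, so are their images under $\Gamma$.

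Suppose that $d<(n-1)\,n!$. Then $X(z)=0$ for some non-zero $z\in V$, and this $z$ is free. By Lemma 3, the span of its orbit contains some $V_\pi$. We can therefore write
$$\delta_{\pi,1}-\delta_{\pi,2}=v_1+\dots+v_k$$
with all $v_i$ free.

*Step 3: accumulating small moves.* Let $\bar u$ be the uniform distribution on $\Omega$ and let $0<\varepsilon<1$. Put $p_j=(1-\varepsilon)\delta_{\pi,j}+\varepsilon\bar u$ for $j=1,2$. Starting from $p_2$, add the vectors $(1-\varepsilon)v_1/N,\dots,(1-\varepsilon)v_k/N$ in turn, and do this $N$ times in total. The final vector is $p_1$.

Every intermediate vector has coordinate sum 1 and lies within $\sum_i\|v_i\|_\infty/N$ of the segment from $p_2$ to $p_1$. On this segment, all coordinates are at least $\varepsilon/|\Omega|$. For large $N$, all intermediate vectors thus lie in $\Delta$. Since $(p_2,p_2)\in Z$ and each move is in a free direction, $(p_1,p_2)\in Z$.

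Letting $\varepsilon\to0$ gives $(\delta_{\pi,1},\delta_{\pi,2})\in Z$. This says that $\tau_\pi$ captures $(x_1,r,y_2)$, a contradiction. ∎

**Proof of Theorem 2, part 2.** Let $\mathcal G$ have at most $m$ triples and suppose $(a,r,b)$ is not entailed. Let $F$ be the set of words that are not the type of any walk from $a$ to $b$ in the deductive closure of $\mathcal G$. Then $r\in F$, and $\mathcal G$ has no walk from $a$ to $b$ with type in $F$. The language is expansion-closed: for a rule $w\to\rho$, a walk of type $uwv$ in the closure can be shortened to one of type $u\rho v$.

Only $a$, $b$ and the entities occurring in the $m$ triples affect $F$, and there are at most $2m+2$ of these. The subset construction gives a deterministic automaton for $F$ with at most $2^{2m+2}$ states. Numbering these entities, we see that at most
$$(2m+2)^2\bigl(1+(2m+2)^2|\mathcal R|\bigr)^m=2^{O(m\log m)}$$
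different languages $F$ arise. Apply Proposition 1 to each and concatenate the models. ∎

**Proof of Proposition 6.** We attach the simplex construction of Gutiérrez-Basulto and Schockaert (2018) to extreme points of a disc. Let $\mathcal H_1,\dots,\mathcal H_J$ be all deductively closed KGs on $[n]$, and let $\mathbf c_1,\dots,\mathbf c_J$ be distinct points on the unit circle. For $r\in\mathcal R\cup\{\mathit{eq}\}$, let $\eta(r)$ consist of the vectors $(\mathbf c,p)\oplus(\mathbf c,q)$ such that $\mathbf c$ lies in the closed unit disc, $p$ and $q$ are probability vectors on $[n]$, and for every $j$,
$$\mathbf c=\mathbf c_j\quad\Longrightarrow\quad p\oplus q\in\mathrm{conv}\{\delta_e\oplus\delta_f\mid(e,r,f)\in\mathcal H_j\}.$$
This region is convex because each $\mathbf c_j$ is an extreme point of the disc.

Along a captured rule body, $\mathbf c$ is constant. If it is none of the $\mathbf c_j$, the head is trivially captured. If $\mathbf c=\mathbf c_j$, consecutive probability vectors are the marginals of a distribution on edges of $\mathcal H_j$ with the appropriate label. Composing these distributions as a Markov chain gives a random walk in $\mathcal H_j$ whose type is the body. Its end points always satisfy the head, so their joint distribution shows that the head is captured. Hence $\eta$ is sound.

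Finally, given $\mathcal G$, number its entities within $[n]$, add isolated entities if necessary, and let $\mathcal H_j$ be the deductive closure. The embedding $e\mapsto(\mathbf c_j,\delta_e)$ captures exactly the triples of $\mathcal H_j$. ∎
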